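# A first-order proof of the rate and sparsistency results for the mixed scale joint graphical lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two theoretical results of Pircalabelu, Claeskens and Waldorp on the mixed scale joint graphical lasso. Assume bounded eigenvalues, entrywise concentration of the input matrix, a bound on the slope of the penalty and $(p_n+s_n)\log p_n/n\to0$. If the $\ell_1$ parameter dominates the noise, the squared Frobenius error is $O_P\{(p_n+s_n)\log p_n/n\}$. If it also dominates the operator norm error, absent edges are estimated as absent. Both results come from one first-order inequality and the formula for a difference of two inverses, with no second-order expansion or localization. Domination is what the original proof uses, and we show that both statements fail under the literal $O(\cdot)$ conditions. We also record that the original sparsistency hypothesis removes true edges too, and that the original assumptions exclude repeated coordinates unless the input matrix is adjusted.

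*Keywords:* Fused and group lasso; Joint graphical lasso; Rate of convergence; Sparsistency; Subgradient

## 1 Introduction

This note concerns the estimator of Pircalabelu *and others* (2016), who adapt the fused and group penalties of Danaher *and others* (2014) to brain networks observed at several resolutions. Their Proposition 1 gives a rate of convergence in the Frobenius norm. Their Proposition 2 gives sparsistency, meaning that zero parameters are estimated as zero.

We have two aims. The first is to prove both propositions from first principles, for both penalties at once, using only part of the original conditions (a)–(c). The second is to make the requirement on the $\ell_1$ parameter precise. The original statements express it by $O(\cdot)$ relations, while the original proof takes the parameter large enough to dominate the stochastic terms. We prove the results in the latter sense, and Section 5 shows that the literal reading is false.

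The original proof is a sketch that refers to Lam and Fan (2009), who follow Rothman *and others* (2008). That argument expands the log-determinant to second order, bounds the eigenvalues of an integral of Kronecker products, and shows that the objective on a small sphere exceeds its value at the centre. Later treatments that compare objective values through a local curvature bound include Negahban *and others* (2012), Janková and van de Geer (2018), Rigollet and Hütter (2023) and, for several graphs, Saegusa and Shojaie (2016). Closest to us are Loh and Wainwright (2015) and Sun *and others* (2017), who also start from the first-order condition. They establish curvature near the true matrix and add a localization argument to handle an estimate that might lie far from it.

Our proof dispenses with the Hessian, the localization and the splitting of the estimation error over the support and its complement. We choose a subgradient of the penalty that cancels the noise outside the support. The true matrix then satisfies the optimality equation up to a small residual, and the rate follows as in the textbook perturbation bound for a matrix inverse.

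The ingredients have precedents, and our contribution is their combination. Cancelling noise with a subgradient is familiar from convex denoising and inverse problems (Chandrasekaran *and others*, 2012; Oymak and Hassibi, 2016). Fattahi and Sojoudi (2019) regard an approximate graphical lasso solution as an exact solution for perturbed data. Chen *and others* (2024) and Lyu *and others* (2026, Lemma D.1) derive stability bounds from the optimality conditions, with constants of order $p^2/\lambda^2$ that are too large for the present purpose. The first inequality in (8) below, which we verify directly, is a form of the gradient inequality for self-concordant functions (Nesterov, 2004, Section 4.1; see Tran-Dinh *and others*, 2015, for penalized problems). Our sparsistency step is a summed version of the sign argument of Lam and Fan (2009).

## 2 Notation

The number $K$ of scales is fixed. After expansion each scale has $p_n\ge2$ coordinates, so that matrices consist of $K\times K$ blocks of size $p_n\times p_n$. For such a matrix $A$ and a *position* $(i,j)\in\{1,\dots,p_n\}^2$, the array $A_{ij}=(a_{ij}^{kk'})_{k,k'=1}^K$ collects the $(i,j)$ entries of all blocks.

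We write $\langle A,B\rangle=\operatorname{trace}(A^{\mathsf T}B)$. The Frobenius and operator norms are $\|A\|_F$ and $\|A\|$. The sum and the maximum of the absolute entries are $|A|_1$ and $|A|_\infty$. A maximum over an empty set is zero.

The target $\Psi^0$ is symmetric and positive definite, with inverse $\Phi^0$. Its support $\mathcal S_n=\{(i,j):\Psi^0_{ij}\ne0\}$ is symmetric and contains every $(i,i)$. Put

$$
s_n=\#\mathcal S_n-p_n,\qquad \delta_n=(\log p_n/n)^{1/2},\qquad r_n=(p_n+s_n)^{1/2}\delta_n .
$$

Counting matrix entries instead of positions changes $r_n$ only by a bounded factor.

## 3 Estimation method

Let $S$ be a random symmetric matrix. Pircalabelu *and others* (2016) use the empirical covariance matrix $S_{\rm Ex}$ of the expanded observations. The estimator minimizes

$$
q(\Psi)=\langle S,\Psi\rangle-\log\det\Psi+J(\Psi),\qquad J(\Psi)=\sum_{i\ne j}p_\lambda(\Psi_{ij}), \tag{1}
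$$

over the set $\mathcal C$ of symmetric positive definite matrices that have the zeros prescribed by the design, if there are any. The target belongs to $\mathcal C$. For $\lambda_{n1},\lambda_{n2}\ge0$, the fused and group penalties are

$$
\begin{aligned}
p_\lambda^{FGL}(u)&=\lambda_{n1}|u|_1+\lambda_{n2}\sum_{k<k'}|u^{kk}-u^{k'k'}|,\\
p_\lambda^{GGL}(u)&=\lambda_{n1}|u|_1+\lambda_{n2}\Big\{\sum_k(u^{kk})^2\Big\}^{1/2}.
\end{aligned}
$$

All we use about them is that

$$
p_\lambda\text{ is real valued and convex},\qquad p_\lambda(0)=0,\qquad p_\lambda(u)\ge\lambda_{n1}|u|_1. \tag{2}
$$

The original algorithm also applies the $\ell_1$ penalty to the entries $\psi_{ii}^{kk'}$ with $k\ne k'$. The proof below covers this variant if each such entry is treated as an off-diagonal position of its own, with penalty $\lambda_{n1}|\cdot|$.

## 4 Theoretical properties

For $(i,j)\in\mathcal S_n$ with $i\ne j$, let $G_{ij}$ be the derivative of $p_\lambda$ at $\Psi^0_{ij}$. At a kink any subgradient may be used, for instance the termwise derivative with $\operatorname{sgn}(0)=0$ and $0/0=0$. Let $a_n=\max|G_{ij}|_\infty$ and $w_n=|S-\Phi^0|_\infty$. The conditions are:

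(a) $0<\tau_1\le\operatorname{eig}_{\min}(\Phi^0)\le\operatorname{eig}_{\max}(\Phi^0)\le\tau_2<\infty$ for constants $\tau_1,\tau_2$;

(b) $a_n=O[\{p_n/(s_n+1)+1\}^{1/2}\delta_n]$;

(c) $w_n=O_P(\delta_n)$.

Condition (b) gives $s_n^{1/2}a_n=O(r_n)$. It is the first half of the original condition (b), whose $s_{n+1}$ we read as $s_n+1$, as in Lam and Fan (2009). The other half, on second derivatives, is not needed. Condition (c) is the special case $A=B=I$ of the original one.

The original growth condition is $(p_n+s_n)(\log p_n)^k/n=O(1)$ for some $k>1$. We need only its consequence $r_n\to0$. To see the implication, use $r_n^2\le p_n^2\log p_n/n$ when $p_n\le n^{1/3}$ and $r_n^2=O\{(\log p_n)^{1-k}\}$ otherwise.

**Proposition 1.** *Assume (a)–(c) and $r_n\to0$. Outside an event of probability at most $P(w_n>\lambda_{n1})+o(1)$, the function $q$ has a unique minimizer $\hat\Psi$ on $\mathcal C$, and*

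$$
\|\hat\Psi-\Psi^0\|_F\le\frac{2K}{\tau_1^2}\big\{(p_n+s_n)^{1/2}w_n+s_n^{1/2}a_n\big\}=O_P(r_n).
$$

*In particular, if $P(w_n\le\lambda_{n1})\to1$, then $\|\hat\Psi-\Psi^0\|_F^2=O_P\{(p_n+s_n)n^{-1}\log p_n\}$.*

**Proposition 2.** *Assume (a) and (c). Let $\hat\Psi$ be any local minimizer of $q$ on $\mathcal C$ with $\|\hat\Psi-\Psi^0\|^2=O_P(\eta_n)$, where $\eta_n\to0$. Then*

$$
u_n:=\max_{(i,j)\notin\mathcal S_n}|(S-\hat\Psi^{-1})_{ij}|_\infty=O_P(\delta_n+\eta_n^{1/2}),
$$

*and on the event $\{u_n<\lambda_{n1}\}$ we have $\hat\psi_{ij}^{kk'}=0$ for all $(i,j)\notin\mathcal S_n$ and all $k,k'$. In particular, this holds with probability tending to one if $P(u_n<\lambda_{n1})\to1$.*

The events $\{w_n\le\lambda_{n1}\}$ and $\{u_n<\lambda_{n1}\}$ are what we mean by domination. They correspond to the original tuning conditions

$$
\lambda_{n1}\ge M\delta_n\qquad\text{and}\qquad\lambda_{n1}\ge M(\delta_n+\eta_n^{1/2}),
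$$

with $M$ large relative to the constants in the $O_P$ bounds. For any $\varepsilon>0$, a sufficiently large $M$ gives each event probability at least $1-\varepsilon$ for large $n$. The probabilities tend to one if $M\to\infty$, however slowly. They also do so for a large fixed $M$ when the $O_P$ bounds hold with fixed constants with probability tending to one. The additional term in $\lambda_{n2}$ in the original sparsistency condition is not needed.

*Proof.* Let $\hat\Psi$ be a local minimizer, and write $\hat\Phi=\hat\Psi^{-1}$ and $\Delta=\hat\Psi-\Psi^0$. Multiplying out gives

$$
\Phi^0-\hat\Phi=\Phi^0\Delta\hat\Phi. \tag{3}
$$

Let $\Psi$ be any symmetric matrix with the prescribed zeros. For small $t>0$ the matrix $\hat\Psi+t(\Psi-\hat\Psi)$ lies in $\mathcal C$, and by convexity its penalty is at most $J(\hat\Psi)+t\{J(\Psi)-J(\hat\Psi)\}$. The smooth part of $q$ has gradient $S-\hat\Phi$ at $\hat\Psi$. Letting $t\downarrow0$ therefore gives

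$$
\langle S-\hat\Phi,\hat\Psi-\Psi\rangle\le J(\Psi)-J(\hat\Psi). \tag{4}
$$

Each proposition uses (4) with one choice of $\Psi$.

*(i) The rate.* Suppose that $w_n\le\lambda_{n1}$, and define

$$
Z_{ij}=\begin{cases}0,& i=j,\\ G_{ij},& (i,j)\in\mathcal S_n,\ i\ne j,\\ (\Phi^0-S)_{ij},&(i,j)\notin\mathcal S_n.\end{cases}
$$

In the last case $\langle Z_{ij},u\rangle\le\lambda_{n1}|u|_1\le p_\lambda(u)-p_\lambda(0)$ by (2). Thus $Z_{ij}$ is a subgradient of $p_\lambda$ at $\Psi^0_{ij}$ for every $i\ne j$, and

$$
J(\Psi)\ge J(\Psi^0)+\langle Z,\Psi-\Psi^0\rangle\quad\text{for all }\Psi. \tag{5}
$$

The residual $R=S-\Phi^0+Z$ vanishes outside $\mathcal S_n$. Each position holds $K^2$ entries, so

$$
\|R\|_F\le K\{(p_n+s_n)^{1/2}w_n+s_n^{1/2}a_n\}=O_P(r_n). \tag{6}
$$

After discarding an event of probability $o(1)$, we may assume that $\|R\|_F\le\tau_1/2$.

If $\Psi\in\mathcal C$ has eigenvalues $\mu_l$, then (5), (a) and $\|\Psi\|_F\le\operatorname{trace}\Psi$ give

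$$
q(\Psi)\ge\langle\Phi^0+R,\Psi\rangle-\log\det\Psi+c\ge\sum_l(\tau_1\mu_l/2-\log\mu_l)+c, \tag{7}
$$

where $c$ does not depend on $\Psi$. Each summand is bounded below and tends to infinity as $\mu_l$ tends to $0$ or $\infty$. The sublevel sets of $q$ are therefore compact, so a minimizer exists. It is unique by strict convexity.

Take $\Psi=\Psi^0$ in (4). By (5) the right side is at most $-\langle Z,\Delta\rangle$, whence $\langle\Phi^0-\hat\Phi,\Delta\rangle\le-\langle R,\Delta\rangle$. Together with (3) and $\operatorname{eig}_{\min}(\hat\Phi)=1/\|\hat\Psi\|$, this yields

$$
\frac{\tau_1\|\Delta\|_F^2}{\|\hat\Psi\|}\le\|(\Phi^0)^{1/2}\Delta\hat\Phi^{1/2}\|_F^2=\langle\Phi^0-\hat\Phi,\Delta\rangle\le\|R\|_F\|\Delta\|_F. \tag{8}
$$

Since $\|\hat\Psi\|\le\tau_1^{-1}+\|\Delta\|_F$ and $\|R\|_F\le\tau_1/2$, we obtain

$$
\|\Delta\|_F\le\tau_1^{-1}\|R\|_F\|\hat\Psi\|\le\tau_1^{-2}\|R\|_F+\tfrac12\|\Delta\|_F .
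$$

Hence $\|\Delta\|_F\le2\tau_1^{-2}\|R\|_F$, and (6) proves Proposition 1.

*(ii) Sparsistency.* With probability tending to one, $\|\Delta\|\le1/(2\tau_2)$, and then $\|\hat\Phi\|\le2\tau_2$. On that event (3) gives

$$
u_n\le|S-\hat\Phi|_\infty\le w_n+2\tau_2^2\|\Delta\|=O_P(\delta_n+\eta_n^{1/2}). \tag{9}
$$

Let $D$ agree with $\hat\Psi$ outside $\mathcal S_n$ and vanish on $\mathcal S_n$. Take $\Psi=\hat\Psi-D$ in (4). By (2),

$$
\lambda_{n1}|D|_1\le J(\hat\Psi)-J(\hat\Psi-D)\le\langle\hat\Phi-S,D\rangle\le u_n|D|_1. \tag{10}
$$

Thus $D=0$ whenever $u_n<\lambda_{n1}$. □

## 5 Examples and scope of the conditions

This section is not used in the proof. It shows why the tuning conditions have to be read as domination, and it records two limitations of the original hypotheses.

Both examples have Gaussian data, $K=1$ and $\lambda_{n2}=0$. A positive definite matrix $\hat\Psi$ then minimizes (1) if and only if

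$$
\hat\Phi_{ii}=S_{ii},\qquad \hat\Phi_{ij}=S_{ij}+\lambda_{n1}z_{ij}\quad(i\ne j), \tag{11}
$$

where $|z_{ij}|\le1$, and $z_{ij}=\operatorname{sgn}\hat\psi_{ij}$ when $\hat\psi_{ij}\ne0$.

We use one standard concentration fact (Janková and van de Geer, 2018, Lemma 1). Suppose the covariance matrix $\Phi^0$ of the Gaussian sample satisfies (a), $p_n\to\infty$ and $\delta_n\to0$. Then, for non-random $A,B$ of bounded operator norm, there is a constant $M$ such that $P\{|A(S-\Phi^0)B|_\infty\le M\delta_n\}\to1$. Both examples therefore satisfy the full original condition (c).

**Example 1: $\delta_n=O(\lambda_{n1})$ does not give the rate.** Take $\Psi^0=I$ and $\lambda_{n1}=\delta_n/2$, so that $s_n=0$ and (a) and (b) hold. Let $N$ count the pairs $i<j$ with $|S_{ij}|\ge\delta_n$. By (11), $\|\hat\Phi-I\|_F^2\ge N\delta_n^2/4$.

For a fixed dimension $p$, the variables $n^{1/2}S_{ij}$, $i<j$, converge jointly to independent standard normals. The limit law of $N$ is therefore binomial, with mean

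$$
\binom p2P\{|\mathcal N(0,1)|\ge(\log p)^{1/2}\}=p^{3/2+o(1)}\qquad(p\to\infty).
$$

By Chebyshev's inequality, we can let $p_n\to\infty$ so slowly that $P(N\ge p_n^{5/4})\to1$ and the growth condition holds. If $\|\hat\Psi-I\|_F^2$ were $O_P(p_n\delta_n^2)$, then by (3) so would be $\|\hat\Phi-I\|_F^2$. This contradicts the lower bound.

**Example 2: $\delta_n+\eta_n^{1/2}=O(\lambda_{n1})$ does not give sparsistency.** We adapt the four-node example of Meinshausen (2008). Let

$$
X_1=X_2+X_3+\epsilon_1,\qquad X_4=X_2+X_3+\epsilon_4,
$$

where $\epsilon_1,\epsilon_4,X_2,X_3,X_5,\dots,X_{p_n}$ are independent standard normals and $p_n=\lfloor n^{1/2}\rfloor$. Then $\psi^0_{12}=\psi^0_{13}=\psi^0_{24}=\psi^0_{34}=-1$, $\psi^0_{23}=2$ and $\psi^0_{14}=0$. Take $\lambda=\lambda_{n1}=M\delta_n$, with any constant $M$ large enough that $P(w_n\le\lambda)\to1$. All conditions of Proposition 1 hold, and so does the original growth condition.

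With probability tending to one, (11) is solved by the block diagonal matrix made of the graphical lasso estimate for the first four variables and the entries $1/S_{ii}$, $i\ge5$. Part (i) of the proof, applied to the $4\times4$ block, then gives $\|\Delta\|=O_P(\delta_n)$. So we may take $\eta_n=\delta_n^2$, and the five true edges are estimated with the correct signs with probability tending to one.

Within this block the sampling errors are $O_P(n^{-1/2})=o_P(\lambda)$. Put $A=\{2,3\}$. On the event $\hat\psi_{14}=0$, the Schur complement formula and (11) give

$$
\hat\Phi_{14}=\hat\Phi_{1A}(\hat\Phi_{AA})^{-1}\hat\Phi_{A4}=\frac{2(1-\lambda)^2}{1+\lambda}+o_P(\lambda)=2-6\lambda+o_P(\lambda).
$$

But (11) also requires $\hat\Phi_{14}\ge S_{14}-\lambda=2-\lambda+o_P(\lambda)$. Hence $P(\hat\psi_{14}=0)\to0$.

**Strength of the sparsistency hypothesis.** The bound in (9) holds at every position. Suppose that $\lambda_{n1}$ exceeds $w_n+2\tau_2^2\|\Delta\|$, as it does when domination is secured through $\eta_n$. On the event used in (9), we can then repeat (10) with $D$ made of all positions $i\ne j$ and with $|S-\hat\Phi|_\infty$ in place of $u_n$. All these positions are estimated as zero, including those of true edges. The condition $u_n<\lambda_{n1}$ in Proposition 2 is weaker, since it involves only positions outside the support. Verifying it while retaining true edges calls for further structure, such as the irrepresentability condition of Ravikumar *and others* (2011).

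**Repeated coordinates.** If expansion makes coordinates $a$ and $b$ identical, then $v=e_a-e_b$ satisfies $S_{\rm Ex}v=0$. Under (a),

$$
2\tau_1\le v^{\mathsf T}(\Phi^0-S_{\rm Ex})v\le4|S_{\rm Ex}-\Phi^0|_\infty .
$$

For $S=S_{\rm Ex}$ and $\delta_n\to0$, conditions (a) and (c) thus exclude repeated coordinates.

Our proof allows any symmetric $S$, which permits a simple adjustment. Write the expanded vector as $EX$, where $X\sim\mathcal N(0,\Sigma)$. Put $E^+=(E^{\mathsf T}E)^{-1}E^{\mathsf T}$, let $\Pi=I-EE^+$, a projection known from the design, and take

$$
S=S_{\rm Ex}+\Pi,\qquad\Phi^0=E\Sigma E^{\mathsf T}+\Pi,\qquad\Psi^0=(E^+)^{\mathsf T}\Sigma^{-1}E^++\Pi .
$$

From $E^+E=I$ and $\Pi E=0$ we get $\Phi^0\Psi^0=I$ and $E^{\mathsf T}\Psi^0E=\Sigma^{-1}$. Condition (a) holds if it holds for $\Sigma$ and the number of copies of each coordinate is bounded. The entries of $S-\Phi^0$ are sampling errors of covariances of $X$, so (c) holds when $\delta_n\to0$.

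## 6 Discussion

Both propositions follow from inequality (4). Comparing the estimate with the true matrix gives the rate, and comparing it with its own restriction to the true support gives sparsistency. No preliminary consistency argument is needed for the rate, because (8) is valid however far the estimate lies from the target.

The fused and group terms enter only through (2) and the slope $a_n$. Subject to (b), the proof therefore applies unchanged to any other real valued, non-negative convex similarity penalty that acts position by position and vanishes at zero.
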